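# How Diverse Can the *k* Best Policies Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of the $k$ best policies of a Markov decision process (MDP) is meant to offer a choice. Dai and Goldsmith showed that each entry after the first differs from an earlier entry on a single state. We determine how much choice such a list can contain. We consider MDPs with $n$ states and any number of actions in which every policy reaches the goal, which includes discounted MDPs. The list must either not end inside a tie, or break ties by statewise dominance, with lexicographic order between equal value functions. For fixed $t$ and $n^t\le k\le n^{t+1}$, the largest possible number of listed policies that pairwise differ on at least $D$ states is $\Theta\big((n/D)^t+k/D^{t+1}\big)$. The upper bound holds in every such MDP, and acyclic MDPs with two actions attain it. In particular, for fixed $r\ge4$ and $\delta\le 1/50$, a list with $r$ policies that pairwise differ on $\delta n$ states must have length $n^{\Omega(1+\log r/\log(1/\delta))}$. The order of this exponent is optimal. The single-state property alone would permit length $rn$.

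## 1 Introduction

Markov decision processes are the standard model of planning under uncertainty [1,2]. A model seldom records everything that its user cares about, so a planner is often asked for several good policies from which the user can choose.

Dai and Goldsmith [3] proposed to meet this need by listing the $k$ best policies. They showed that every policy on the list, except the first, is one switch of action away from a better one. This gives an algorithm that uses a number of policy evaluations linear in $k$. In their experiments, each of the hundred best policies differed from the optimal one on fewer than twenty states. One might hope that a faster algorithm, and hence a longer list, would supply many substantially different policies.

In this paper, we show how little a longer list can achieve. Suppose that we want $r$ policies that pairwise differ on a fixed fraction of the $n$ states. The single-switch property is compatible with a list of length $rn$, since any $r$ policies can be joined by paths of single switches. We prove that, under a condition on ties, the list must have length $n^{\Omega(\log r)}$. This holds in every MDP whose policies all reach the goal. It bounds the output size, so no faster ranking algorithm can avoid it. We also construct MDPs that match the bound.

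Ranking policies goes back to Bellman and Kalaba [4], and Nielsen and Kristensen [5] treated finite horizons. More recent planners optimize diversity directly [6,7]. We know of no earlier bound on the number of well-separated policies in a ranked list beyond the one implied by [3].

The closest mathematical work concerns *ample*, or lopsided, sets [8]. Chalopin et al. [9] relate the representation maps of these sets to unique sink orientations [10]. Chepoi and Maat [11] extend ampleness to larger alphabets, study the merging of symbols, and prove that the winning strategies of a mean payoff game form an ample set. Our Lemma 4 is an MDP version of these ideas, and we claim no novelty for that structure.

Haussler's packing theorem [12] bounds the number of binary vectors at pairwise distance at least $D$ by $e(d+1)(2en/D)^d$, where $d$ is the VC dimension. The $k$ best policies can have VC dimension $\log_2k$, and then this bound exceeds $k$. We need a packing bound in terms of $k$ itself. Our proof starts from a random-sampling identity in the style of Clarkson and Shor [13] and Gärtner and Welzl [14]. The new steps are a local inequality extracted from that identity (Lemma 5) and the removal of all dependence on the number of actions.

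The resulting property, under the assumptions above, is this: *a polynomially long list of best policies contains only a bounded number of policies that pairwise differ on a fixed fraction of the states.*

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a set $\mathcal S$ of $n$ non-goal states, an initial state $s_0\in\mathcal S$, and an absorbing goal. Each state $s$ has a finite, nonempty, ordered set $A(s)$ of actions. Action $a$ costs $C(s,a)$ and leads to $s'$ with probability $T_a(s'|s)$.

A *policy* $\pi$ chooses one action at each state. We assume that every policy reaches the goal with probability one from every state. This covers acyclic MDPs. It also covers discounted MDPs, where the discount is read as a probability of continuing.

Let $V_\pi(s)$ be the expected total cost of $\pi$ from $s$, and let
$$Q_\pi(s,a)=C(s,a)+\sum_{s'\in\mathcal S}T_a(s'|s)V_\pi(s').$$
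If $P_\sigma$ is the transition matrix of a policy $\sigma$ on $\mathcal S$, then
$$V_\sigma-V_\pi=(I-P_\sigma)^{-1}g,\qquad\text{where } g(s)=Q_\pi(s,\sigma(s))-V_\pi(s).\tag{1}$$
The matrix $(I-P_\sigma)^{-1}=\sum_{i\ge0}P_\sigma^i$ is nonnegative.

### 2.2 Policy Improvement

We say that $\sigma$ *dominates* $\pi$ if $V_\sigma\le V_\pi$ at every state and, in case $V_\sigma=V_\pi$, also $\sigma\le_{lex}\pi$. Dominance is a partial order.

An action $a$ is *improving* for $\pi$ at $s$ if $Q_\pi(s,a)<V_\pi(s)$, or if equality holds and $a$ precedes $\pi(s)$. A *box* is a set of policies $B=\prod_sB(s)$, where $\emptyset\ne B(s)\subseteq A(s)$. The next lemma is the usual policy improvement theorem [1], with ties resolved.

**Lemma 1.** *(a) If $\sigma$ is obtained from $\pi$ by switching to improving actions at any set of states, then $\sigma$ dominates $\pi$.*

*(b) Every box $B$ contains exactly one policy, $best(B)$, that has no improving action allowed by $B$. This policy dominates every member of $B$.*

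*Proof.* (a) In (1) we have $g\le0$, so $V_\sigma\le V_\pi$. If $V_\sigma=V_\pi$, then $g=0$, and so every switch is to an earlier action.

(b) Some member of $B$ is dominated by no other member. By (a), it has no improving action allowed by $B$. Now let $\pi\in B$ be any policy without such an action, and let $\sigma\in B$. Then $g\ge0$, so $V_\sigma\ge V_\pi$. If equality holds, then $g=0$ and $\sigma(s)$ never precedes $\pi(s)$. Thus $\pi$ dominates $\sigma$. Uniqueness follows from antisymmetry. ∎

## 3 Diversity of the *k* Best Policies

We first specify the lists that we study and then state the main theorem. A *ranking* orders all policies by nondecreasing $V_\pi(s_0)$.

**Definition 1.** *A set $X$ of policies is* closed *if it contains every policy that dominates one of its members.*

The first $k$ policies of a ranking form a closed set in each of the following cases.

1. The $k$-th and $(k+1)$-st policies have different values at $s_0$. Ties may then be broken in any way.
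2. Ties are broken consistently with dominance, and $k$ is arbitrary. One such rule compares $\sum_sV_\pi(s)$ and then uses lexicographic order.

Some condition on ties is necessary, because when all costs are zero, any $k$ policies are the $k$ best. The tie rule of [3] is covered by the first case. If a list produced by that rule ends inside a tie, our bounds apply with $k$ rounded up to the end of the tie.

**Definition 2.** *Let $Ham(\pi,\sigma)$ be the number of states on which $\pi$ and $\sigma$ differ. A set is* $D$-separated *if any two distinct members are at Hamming distance at least $D$. Let $Div(n,k,D)$ be the largest size of a $D$-separated subset of a closed set of $k$ policies, over all MDPs with $n$ states.*

**Theorem 1.** *Let $X$ be a closed set of $k$ policies in an MDP with $n$ states, and let $0<D\le n$. If $X$ contains a $D$-separated set of size $r$, then for every integer $t\ge0$,*
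$$r\;\le\;2\left(\frac{700\,n}{D}\right)^{t}+3k\left(\frac{128\,(t+1)}{D}\right)^{t+1}.$$

The full proof is in the Appendix. The bound does not involve the number of actions, the costs, or the horizon.

The theorem also applies when some policies fail to reach the goal, provided that costs are nonnegative and $X=\{\pi:V_\pi(s_0)\le\theta\}$ for a finite $\theta$. Discounted values increase to the total costs as the discount factor tends to one. Since there are finitely many policies, the same inequality defines $X$ for some discount factor below one. Hence $X$ is closed in a discounted MDP.

## 4 Construction

We now build MDPs whose best policies are as spread out as Theorem 1 allows. Each costly action makes the next, costlier action unlikely to be reached. A policy can therefore afford the costly actions only by taking them in order.

**Theorem 2.** *Let $n,q,m\ge1$ be integers with $q(m-1)\le n$. There is an acyclic MDP with $n$ states, two actions per state, and at most two successors per action, with the following properties. Every policy reaches every state with positive probability. The policies with $V_\pi(s_0)\le n$, under Hamming distance, are isometric to the grid $\{0,\dots,m-1\}^q$ under $\ell_1$ distance.*

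*Proof.* The states are $1,\dots,n$, the goal is $n+1$, and $s_0=1$. Let $W=n+1$. Divide the first $q(m-1)$ states into $q$ consecutive blocks of $m-1$ states. There are two actions.

- *Pass* costs $0$ and moves to the next state.
- *Pay*, at the $i$-th state of a block, costs $W^{i-1}$. It moves to the next state with probability $1/W$, and otherwise to the first state after the block. Outside the blocks, it costs $W$ and moves to the next state.

The first state of each block, and each state outside the blocks, is reached with probability one. Suppose that a policy pays at positions $i_1<\dots<i_u$ of a block. Position $i_v$ is reached with probability $W^{-(v-1)}$, so the block contributes
$$\sum_{v=1}^uW^{\,i_v-v}$$
to $V_\pi(s_0)$. This equals $u$ if the positions are $1,\dots,u$, and is at least $W$ otherwise.

Hence $V_\pi(s_0)\le n$ exactly when $\pi$ pays on a prefix of each block and nowhere else. The vector of prefix lengths gives the isometry. ∎

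The costs in this example are exponentially large, but each has only $O(n\log n)$ bits.

**Lemma 2.** *If $D\ge q$, the grid $\{0,\dots,m-1\}^q$ contains at least $\big(mq/(11D)\big)^q$ points at pairwise $\ell_1$ distance at least $D$.*

*Proof.* The number of integer vectors with $\ell_1$ norm below $D$ is at most
$$2^q\binom{\lfloor D\rfloor+q}{q}\le\left(\frac{4eD}{q}\right)^q\le\left(\frac{11D}{q}\right)^q.$$
Choose points greedily. Each choice excludes at most this many of the $m^q$ points. ∎

Together, Theorems 1 and 2 determine $Div$ up to a factor that is constant whenever $k$ is polynomial in $n$.

**Theorem 3.** *Let $1\le k<2^{\lfloor n/2\rfloor}$, and let $\tau\ge0$ be the least integer with $k<(n/(\tau+1))^{\tau+1}$. Put*
$$\Phi=\left(\frac nD\right)^{\tau}+k\left(\frac{\tau+1}{D}\right)^{\tau+1}.$$
*If $\tau+1\le D\le n$, then*
$$44^{-(\tau+1)}\,\Phi\;\le\;Div(n,k,D)\;\le\;700^{\tau+1}\,\Phi.$$
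*If $0<D<\tau+1$, then $22^{-(\tau+1)}k\le Div(n,k,D)\le k$. The MDPs of Theorem 2 achieve both lower bounds.*

*Proof.* Since $(n/q)^q\ge2^q>k$ for $q=\lfloor n/2\rfloor$, the integer $\tau$ exists and $\tau+1\le n/2$. Suppose that $\tau+1\le D\le n$. The upper bound follows from Theorem 1 with $t=\tau$.

If $m^q\le k$, the grid of Theorem 2 lies among the $k$ best policies of every ranking, including one that is consistent with dominance. We apply Lemma 2 to two such grids.

First take $q=\tau+1$ and $m=\lfloor k^{1/q}\rfloor$. Then $k^{1/q}/2\le m<n/q$, so
$$Div(n,k,D)\ge k\left(\frac{\tau+1}{22D}\right)^{\tau+1}.\tag{2}$$

Next, if $\tau\ge1$, take $q=\tau$ and $m=\lfloor n/\tau\rfloor\ge n/(2\tau)$. The minimality of $\tau$ gives $m^q\le k$, so $Div(n,k,D)\ge(n/(22D))^\tau$. This inequality is trivial when $\tau=0$. Averaging it with (2) gives the lower bound.

For $D<\tau+1$, apply (2) at distance $\tau+1$. ∎

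## 5 Consequences

We use these bounds to answer three questions about closed lists. How long must a list be to contain $r$ very different policies? How does diversity grow with $k$? How far can the list move from the optimal policy?

### 5.1 The Length of a Diverse List

**Corollary 1.** *Fix $r\ge4$ and $0<\delta\le1$. In every MDP with $n$ states, a closed set containing $r$ policies that are $\delta n$-separated has size $\Omega(n^{t+1})$, where*
$$t=\left\lfloor\frac{\log(r/4)}{\log(700/\delta)}\right\rfloor.$$
*If $\delta<1/22$ and $n$ is large, some MDP with $n$ states has $r$ such policies among its $n^q$ best, where*
$$q=\left\lceil\frac{\log r}{\log(1/(22\delta))}\right\rceil.$$

*Proof.* With $D=\delta n$, the first term in Theorem 1 is at most $r/2$. Therefore
$$k\ge\frac r6\left(\frac{\delta n}{128(t+1)}\right)^{t+1}.$$
For the second claim, apply Theorem 2 and Lemma 2 with $m=\lfloor n/q\rfloor$. They give at least $(1/(22\delta))^q\ge r$ separated policies. ∎

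For $\delta\le1/50$, the shortest possible list thus has length $n^{\Theta(1+\log r/\log(1/\delta))}$.

### 5.2 The Growth of Diversity

**Corollary 2.** *Fix an integer $t\ge0$. For large $n$, uniformly over $n^t\le k\le n^{t+1}$ and $1\le D\le n$,*
$$Div(n,k,D)=\Theta\!\left(\left(\frac nD\right)^t+\frac{k}{D^{t+1}}\right).$$

*Proof.* For large $n$, the integer $\tau$ of Theorem 3 is $t$ or $t+1$. If $D<\tau+1$, both sides are $\Theta(k)$. Otherwise, the case $\tau=t$ is immediate. If $\tau=t+1$, then $k=\Theta(n^{t+1})$ and both sides are $\Theta((n/D)^{t+1})$. ∎

The maximum diversity therefore grows in steps. Increasing $k$ from $n^t$ to $n^tD$ gains only a constant factor. From there until $k=n^{t+1}$, the growth is linear in $k$.

For comparison, the single-switch property gives $r\le\max(1,2k/D)$, by counting the policies at distance less than $D/2$ from each separated policy. Table 1 shows the difference.

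**Table 1.** Orders of magnitude of the single-switch bound and of the true maximum, for fixed $\delta$.

| $k$ | $n$ | $n^{3/2}$ | $n^2$ | $n^{5/2}$ | $n^3$ |
|---|---|---|---|---|---|
| $D=\sqrt n$, single-switch bound | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^2$ | $n^{5/2}$ |
| $D=\sqrt n$, true maximum | $n^{1/2}$ | $n^{1/2}$ | $n$ | $n$ | $n^{3/2}$ |
| $D=\delta n$, single-switch bound | $1$ | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^2$ |
| $D=\delta n$, true maximum | $1$ | $1$ | $1$ | $1$ | $1$ |

### 5.3 Distance from Better Policies

The best policies need not be close to the optimal one. Take $q=1$ and $m=n+1$ in Theorem 2. For every $k\le n+1$, the $k$-th best policy is at distance exactly $k-1$ from the optimum. This is the largest distance that the theorem of [3] permits.

They are, however, close to a few representatives. Scan a closed list in order, and retain a policy if it is at distance at least $\delta n$ from all those retained so far. Every listed policy is then at distance less than $\delta n$ from a retained policy that is at least as good. For fixed $c$ and $\delta$ and for $k\le n^c$, Theorem 1 with $t=\lfloor c\rfloor$ shows that at most $2(700/\delta)^{\lfloor c\rfloor}+o(1)$ policies are retained.

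## 6 Conclusions

We have established three facts about closed lists of best policies. First, the number of well-separated policies on such a list obeys a bound that does not depend on the actions, costs, or horizon. Second, acyclic MDPs with two actions attain this bound, up to a constant factor when $k$ is polynomial in $n$. Third, obtaining $r$ policies that pairwise differ on a fixed fraction of the states requires a list of length $n^{\Omega(\log r)}$, whichever algorithm produces it.

We have not optimized the constants, and they are too large to give numerical predictions for small benchmarks. We also leave open whether the bound holds when the tie rule of [3] is stopped in the middle of a tie.

## Appendix

To prove Theorem 1, we map policies to binary vectors and give each vector a weight. The total weight will be small, while every ball of a suitable radius will have weight at least one. Throughout, $X$ is a closed set of $k$ policies.

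**Lemma 3.** *Let $\pi,\pi'\in X$, and let $\rho$ be an integer with $0\le\rho\le Ham(\pi,\pi')$. There is a $\sigma\in X$ with $Ham(\pi,\sigma)=\rho$ and $\sigma(s)\in\{\pi(s),\pi'(s)\}$ for all $s$.*

*Proof.* Let $B=\prod_s\{\pi(s),\pi'(s)\}$. By Lemma 1, single improving switches within $B$ lead from each of $\pi$ and $\pi'$ to $best(B)$, without leaving $X$. Joining the two paths gives a walk from $\pi$ to $\pi'$ in $X\cap B$. Each step changes the distance from $\pi$ by one, so the distance $\rho$ occurs. ∎

A *labeling* $h$ assigns a bit $h(s,a)$ to each state-action pair. It maps a policy $\pi$ to the vector $h(\pi)=(h(s,\pi(s)))_{s\in\mathcal S}$. In Lemmas 4–6, $h$ is an arbitrary labeling and $Y=h(X)\subseteq\{0,1\}^{\mathcal S}$.

**Lemma 4.** *There is an injective map $O$ from $Y$ to subsets of $\mathcal S$ with the following properties.*

*(a) For every $y\in Y$ and $R\subseteq\mathcal S$, exactly one $z\in Y$ agrees with $y$ on $R$ and has $O(z)\subseteq R$.*

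*(b) For every $z\in Y$, flipping any subset of the coordinates in $O(z)$ gives a member of $Y$.*

*Proof.* For $y\in Y$, let $B(y,R)$ be the box of all policies $\pi$ such that $h(\pi)$ agrees with $y$ on $R$. This box meets $X$, so its best policy belongs to $X$. For $z\in Y$, put $\pi_z=best(B(z,\mathcal S))$. Let $O(z)$ be the set of states at which $\pi_z$ has an improving action in the full MDP.

Every improving action for $\pi_z$ at $s$ has label $1-z_s$. Part (b) follows from Lemma 1(a) and the closedness of $X$.

For (a), suppose that $z\in Y$ agrees with $y$ on $R$, so that $\pi_z\in B(y,R)$. At states in $R$, this box allows no improving action for $\pi_z$. At the other states, it allows all actions. By Lemma 1(b),
$$O(z)\subseteq R\iff\pi_z=best(B(y,R)).$$
Since $h(\pi_z)=z$, the only candidate is $z=h(best(B(y,R)))$. This vector lies in $Y$ and agrees with $y$ on $R$. It satisfies the condition, because the best policy of $B(y,R)$ lies in the smaller box $B(z,\mathcal S)$ and is also best there.

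For injectivity, let $z\in Y$ and $R\subseteq O(z)$. By (b), all $2^{|R|}$ patterns on $R$ occur in $Y$. By (a), exactly $2^{|R|}$ vectors $z'\in Y$ have $O(z')\subseteq R$. By induction on $|R|$, each proper subset of $R$ is the image of exactly one of them, so exactly one has $O(z')=R$. Now take $R=O(z)$. ∎

Fix integers $q,L\ge1$, and give each $z\in Y$ the weight
$$w(z)=L^{-\min(|O(z)|,\,q)}.$$

**Lemma 5.** *For every $y\in Y$, the members of $Y$ at distance less than $4qL$ from $y$ have total weight at least $1$.*

*Proof.* There are two cases.

Case 1: some $z\in Y$ has $Ham(y,z)<3qL$ and $|O(z)|\ge qL$. Choose $qL$ coordinates of $O(z)$ and flip each subset of them. By Lemma 4(b), we obtain $2^{qL}\ge L^q$ members of $Y$ at distance less than $4qL$ from $y$. Each has weight at least $L^{-q}$.

Case 2: every $z\in Y$ with $Ham(y,z)<3qL$ has $|O(z)|<qL$. Let $Z$ be the set of those $z\in Y$ that agree with $y$ on $O(z)$. Form a random set $R\subseteq\mathcal S$ by omitting each state independently with probability $x$. For $z\in Y$, consider the event that $z$ agrees with $y$ on $R$ and $O(z)\subseteq R$. Its probability is $x^{Ham(y,z)}(1-x)^{|O(z)|}$ if $z\in Z$, and zero otherwise. By Lemma 4(a), exactly one of these events occurs. Hence
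$$\sum_{z\in Z}x^{Ham(y,z)}(1-x)^{|O(z)|}=1.\tag{3}$$
This holds for all $x\in(0,1)$, so it is an identity of polynomials.

We apply to (3) a linear functional that removes the distant terms. Let $u_m(x)=(1+x+\dots+x^{m-1})/m$ and
$$F=u_{2L}^{\,q}\;u_2^{\,qL-q}.$$
This product has $qL$ factors, and its degree is $M=3qL-2q$. For a polynomial $f$, let $\Lambda(f)$ be the sum of the coefficients of $x^0,\dots,x^M$ in $fF$. Then
$$\Lambda(1)=F(1)=1,\qquad\Lambda\big(x^d(1-x)^j\big)=0\quad\text{for }d>M.$$

Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative, and
$$\|u_m\|=1,\qquad\|(1-x)u_m\|=\left\|\frac{1-x^m}{m}\right\|=\frac2m.$$
For $j\le qL$, pair the $j$ factors of $(1-x)^j$ with distinct factors of $F$, using the copies of $u_{2L}$ first. A pair containing $u_{2L}$ has norm $1/L$. A pair containing $u_2$ has norm $1$, as does each unpaired factor. Thus
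$$\Lambda\big(x^d(1-x)^j\big)\le\|(1-x)^jF\|\le L^{-\min(j,q)}.$$

By the assumption of this case, every term of (3) with $Ham(y,z)\le M$ has $|O(z)|<qL$. Applying $\Lambda$ to (3) therefore gives
$$1\le\sum_{z\in Z,\ Ham(y,z)\le M}w(z).$$
Since $M<4qL$, the lemma follows. ∎

**Lemma 6.** *Every $8qL$-separated subset of $Y$ has at most $N+k/L^q$ members, where*
$$N=\sum_{j=0}^{q-1}\binom nj L^{-j}.$$

*Proof.* The balls of Lemma 5 around the separated vectors are disjoint, so their number is at most the total weight of $Y$. Since $O$ is injective, at most $\binom nj$ vectors have $|O(z)|=j$. The vectors with $|O(z)|<q$ thus have total weight at most $N$. There are at most $k$ other vectors, each of weight $L^{-q}$. ∎

It remains to choose a labeling that keeps enough of the separated policies apart.

*Proof (Theorem 1).* Let $P\subseteq X$ be $D$-separated with $|P|=r$, and put $q=t+1$. If $D\le64q$, the second term of the claimed bound exceeds $k$, and we are done. Otherwise, let $L=\lceil D/(64q)\rceil-1\ge1$, so that
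$$64qL<D\le128qL.$$

Put $\rho=32qL$. Call $\pi\in P$ *crowded* if at least $L^q$ members of $X$ are at distance at most $\rho$ from it. Since $2\rho<D$, these balls are disjoint. Hence at most $k/L^q$ members of $P$ are crowded.

Choose the bits $h(s,a)$ independently and uniformly. If $Ham(\pi,\sigma)=\rho$, then $Ham(h(\pi),h(\sigma))$ is a sum of $\rho$ independent fair bits. By Hoeffding's inequality [15], such a sum is below $\rho/2-\lambda$ with probability at most $e^{-2\lambda^2/\rho}$. It is therefore below $\rho/4=8qL$ with probability at most $e^{-4qL}$.

Call an uncrowded $\pi\in P$ *preserved* if $Ham(h(\pi),h(\sigma))\ge8qL$ for every $\sigma\in X$ with $Ham(\pi,\sigma)=\rho$. By the union bound, an uncrowded policy fails to be preserved with probability at most
$$L^qe^{-4qL}\le e^{-3qL}<\tfrac12.$$
Fix a labeling that preserves at least half of the uncrowded policies.

Let $\pi$ and $\pi'$ be distinct preserved policies, and take $\sigma$ from Lemma 3 with $Ham(\pi,\sigma)=\rho$. At every state where $h(\pi)$ and $h(\sigma)$ differ, we have $\sigma(s)=\pi'(s)$. Consequently,
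$$Ham(h(\pi),h(\pi'))\ge Ham(h(\pi),h(\sigma))\ge8qL.$$
The images of the preserved policies are thus distinct and $8qL$-separated. By Lemma 6,
$$r\le\frac k{L^q}+2\left(N+\frac k{L^q}\right)=2N+\frac{3k}{L^q}.$$

Since $1/L\le128q/D$, the last term is at most $3k\,(128(t+1)/D)^{t+1}$. If $t=0$, then $N=1$. If $t\ge1$, then $n\ge D>tL$, and
$$N\le\sum_{j=0}^t\left(\frac n{tL}\right)^j\frac{t^j}{j!}\le\left(\frac{en}{tL}\right)^t\le\left(\frac{256e\,n}{D}\right)^t\le\left(\frac{700\,n}{D}\right)^t.$$
This proves the theorem. ∎
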